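# Exact adaptive posterior contraction for the drift of a scalar diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a prior for the drift of a diffusion on the real line that adapts to every Hölder class, including the constant in the risk. For ergodic diffusions the posterior mean is asymptotically minimax, and the posterior contracts at $\sqrt2$ times the minimax radius. Both upper bounds follow from a pathwise inequality in terms of local time, which requires neither ergodicity nor recurrence.

## 1 Introduction

We consider Bayesian estimation of the function $\theta$ in the equation

$$dX_t=\theta(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0, \tag{1.1}$$

from the path $X^T=(X_t:t\le T)$, as $T\to\infty$. Here $W$ is a Brownian motion and $\sigma$ is known.

Building on Van der Meulen et al. (2006), Panzar and Van Zanten (2009) treated $\alpha$-Hölder drifts on $\mathbb R$ with $\limsup_{|x|\to\infty}\theta(x)\operatorname{sign}(x)<0$. They showed that a Riemann-Liouville prior tuned to $\alpha$ gives the contraction rate $(T/\log^pT)^{-\alpha/(1+2\alpha)}$, $p>1$, in the random Hellinger distance. Later Bayesian rate results for continuous observations mostly concern periodic drifts. In that setting Van Waaij and Van Zanten (2016) obtained adaptive rates without logarithmic factors, and Nickl and Ray (2020) and Giordano and Ray (2022) treated several dimensions. These results determine the order of the error only.

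Exact constants are available for some non-Bayesian procedures. Dalalyan (2005) attained Pinsker's constant adaptively for stationary diffusions, over Sobolev balls of integer order and for a loss weighted by the squared invariant density. In white noise, C.-H. Zhang (2005) obtained exact adaptation over Besov balls defined through wavelet coefficients. His Section 3.6 points out that this need not give the constant for Lipschitz classes. Adaptive pointwise drift estimation with an accuracy depending on the observed path goes back to Spokoiny (2000).

We keep the loss and the smoothness scale of Panzar and Van Zanten and improve their theorem in three respects. First, a single sequence of priors works for all $\alpha>0$, on the whole line and with no logarithmic factor. Second, the posterior mean attains the exact minimax constant for every $\alpha$ and every Hölder radius, and we identify the radius of the posterior to first order. Third, the basic inequality holds path by path and needs only local smoothness. It therefore also covers invariant laws with polynomial tails and null recurrent diffusions.

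The prior cuts the drift into small patches and models neighbouring patches as draws from an unknown dictionary. Learning the distribution of the unknowns is the compound decision idea of Robbins (1951). It was applied to single wavelet coefficients by C.-H. Zhang (2005), and hierarchical Bayes versions were studied by Datta (1991) and Ignatiadis and Kankanala (2026). Donoho (2002) showed, for a minimum complexity estimator, how a universal procedure can behave like a posterior draw and incur twice the Bayes risk. A Hölder constraint links different scales, so our patches span many scales. We stagger them in space, so that the unknown critical scale is almost everywhere far from the ends of a patch's range.

Section 2 gives the assumptions, the prior and the theorems. Section 3 collects general results on local time and Gaussian experiments. The theorems are proved in Section 4.

## 2 Main results

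### 2.1 Model assumptions

Throughout, $\sigma$ is Lipschitz and bounded away from zero and infinity. The true drift $\theta_0$ is measurable and grows at most linearly, so (1.1) has a unique, non-exploding weak solution. Let $\ell_t(x)$ be the jointly continuous semimartingale local time of $X$, divided by $\sigma^4(x)$. Put

$$\|f\|_T^2=\int_0^T\frac{f^2(X_t)}{\sigma^2(X_t)}\,dt=\int f^2\ell_T\,dx,\qquad h_T(\theta,\theta')=\frac{\|\theta-\theta'\|_T}{\sqrt T}.$$

Thus $h_T$ is the random Hellinger distance. Let $\rho_T=\max_{t\le T}X_t-\min_{t\le T}X_t$. If the drift $\theta$ has an invariant probability measure $\mu_\theta$, we call it ergodic and write $\mu_\theta(dx)=\sigma^2(x)q_\theta(x)\,dx$.

For $\alpha>0$, write $\alpha=r+s$ with $r$ an integer and $s\in(0,1]$, and set $\lambda=1/(1+2\alpha)$. On an interval, the Hölder seminorm is

$$[f]_\alpha=\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^s}.$$

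Given $\alpha,L,B>0$, let $\mathcal H(J)$ be the set of functions that can be written on the interval $J$ as $f+g$, with $[f]_\alpha\le L$ and $[g]_{\alpha+1}\le B$. Taking $g=0$ gives the usual Hölder ball. The term $g$ allows the ball to be centred at a smoother function.

Let $\Sigma=\Sigma(\alpha,L,B)$ be the set of $\theta\in\mathcal H(\mathbb R)$ satisfying at least one of the following conditions.

**(E1)** $|\theta(x)|\le B(1+|x|)$ for all $x$, and $\theta(x)\operatorname{sign}(x)\le-1/B$ for $|x|\ge B$.

**(E2)** $|\theta|\le B$, $\theta$ is ergodic, and $q_\theta(x)\le B(1+|x|)^{-(1+2\alpha)-1/B}$.

By (E1), every drift covered by Theorem 2.1 of Panzar and Van Zanten (2009) belongs to some $\Sigma(\alpha,L,B)$.

### 2.2 Construction of the prior

For large $T$, let $b$ be the largest power of two not exceeding $\sqrt{\log\log T}$, and set

$$m=2^{\lceil\sqrt{\log T}\rceil},\quad D=b(2^b-1),\quad \omega=e^{-m/\log T},\quad T_*=\lceil T^2\rceil,\quad \mathbb A=T^{-2}\mathbb Z\cap[-1,1].$$

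Then $b\to\infty$, $D=(\log T)^{o(1)}$ and $m=T^{o(1)}$. Also, $m$ eventually exceeds every power of $\log T$, and $\omega$ decreases faster than every power of $T$.

A *column* is an interval $[i/m,(i+1)/m)\subset[-T_*,T_*]$ with $i\in\mathbb Z$. Its *levels* are the integers $j$ such that

$$j\equiv i\pmod b,\qquad m^2\le2^j\le T.$$

Its *tiles* of level $j$ are its dyadic subintervals of length $2^{-j}$. The tiles of each level are divided into *groups* of $m$ consecutive tiles. A *cell* is a union of $b$ columns of the form $[ib/m,(i+1)b/m)$. Each level occurs in exactly one column of a cell.

For an interval $I$, consider the functions on $I$ that are polynomials of degree less than $b$ on each of $2^b$ equal subintervals. Let $H_I$ be the subspace of those that are orthogonal in $L^2(I)$ to all polynomials of degree less than $b$. It has dimension $D$ and consists of $b$ consecutive scales of the multiwavelets of Alpert (1993). We fix an orthonormal basis of $H_{[0,1)}$ and carry it to each $H_I$ by translation and dilation.

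The *base space* of a column consists of the piecewise polynomials of degree less than $b$ on its tiles of lowest level. We fix an orthonormal basis in it too. All base spaces and tile spaces are mutually orthogonal. In a column, the base space and the tile spaces below level $j$ span the piecewise polynomials on the tiles of level $j$.

The prior $\Pi_T$ is the law of the random function in the sum of these spaces whose coefficients are generated as follows.

1. The base coefficients are independent and uniform on $\mathbb A$.
2. Each group independently receives a *dictionary*, which is a finite list of vectors in $\mathbb A^D$. Its probability is proportional to a weight, equal to $1/4$ for the empty list and to $\omega T^{-6kD}$ for each list of length $k\ge1$.
3. Each tile independently takes as its coefficient vector a uniformly chosen entry of its group's dictionary. If the dictionary is empty, it takes zero.

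The prior depends on $T$ only. The posterior is

$$\Pi_T(d\theta\mid X^T)\propto\exp\Big(\int_0^T\frac{\theta(X_t)}{\sigma^2(X_t)}\,dX_t-\frac12\|\theta\|_T^2\Big)\,\Pi_T(d\theta),$$

and $\bar\theta_T$ denotes its mean. We write $\mathbb P$ for the joint law of the path under $\theta_0$ and a draw $\theta$ from the posterior.

### 2.3 Contraction rates

Let $f$ be a random element of a Hilbert space taking finitely many values. We write $\operatorname{mmse}(f)$ for the Bayes risk, under squared norm loss, of estimating $f$ from its sum with standard Gaussian white noise. Define

$$\varrho(a)=\sup\{\operatorname{mmse}(f): f\text{ is finitely valued in }L^2[0,a],\ [f]_\alpha\le1\}.$$

Projecting the observation on polynomials of degree at most $r$ gives $\varrho(a)\le r+1+Ca^{1+2\alpha}$. Estimating separately on two subintervals shows that $\varrho$ is subadditive. Hence

$$\kappa_\alpha:=\lim_{a\to\infty}\frac{\varrho(a)}a=\inf_{a>0}\frac{\varrho(a)}a$$

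exists. It is positive, as one sees by placing a small smooth bump with an independent random sign on each unit interval. We know no closed form for it. Finally, set

$$\Psi_T(J)=\int_J\big(L^2\ell_T(x)\big)^\lambda\,dx.$$

**Theorem 2.1.** *Fix $\alpha,L,B,\delta,k>0$. The following holds for all $T$ above a threshold depending only on these numbers and $\sigma$. Let $J\subset[-T_*,T_*]$ be a closed interval with integer endpoints. Suppose that $\theta_0\in\mathcal H(J)$ and $\sup_J|\theta_0|\le\log^3T$. Then, with $\mathbb P$-probability at least $1-T^{-k}$,*

$$\|(\bar\theta_T-\theta_0)1_J\|_T^2\le(\kappa_\alpha+\delta)\Psi_T(J)+T^\delta(1+\rho_T\wedge|J|), \tag{2.1}$$

$$\Big|\,\|(\theta-\theta_0)1_J\|_T^2-2\|(\bar\theta_T-\theta_0)1_J\|_T^2\,\Big|\le\delta\Psi_T(J)+T^\delta(1+\rho_T\wedge|J|). \tag{2.2}$$

In the ergodic case the leading term becomes deterministic. Define

$$\varepsilon_T^2(\theta)=\kappa_\alpha\,L^{\frac2{1+2\alpha}}\,T^{-\frac{2\alpha}{1+2\alpha}}\int_{\mathbb R}q_\theta(x)^{\frac1{1+2\alpha}}\,dx.$$

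**Theorem 2.2.** *For all $\alpha,L,B,\delta>0$, uniformly over $\theta_0\in\Sigma(\alpha,L,B)$,*

$$\mathbb E_{\theta_0}\Pi_T\big(\theta:h_T(\theta,\theta_0)>(\sqrt2+\delta)\,\varepsilon_T(\theta_0)\mid X^T\big)\to0,$$

$$\mathbb E_{\theta_0}h_T^2(\bar\theta_T,\theta_0)\le(1+o(1))\,\varepsilon_T^2(\theta_0).$$

No estimator improves on the second bound, even locally and with $\alpha$ and $L$ known.

**Theorem 2.3.** *Let $\theta_*$ be an ergodic drift of at most linear growth, and let $\alpha,L,A,\delta>0$. Let $\mathcal U$ consist of the functions $\theta_*+f$ with $[f]_\alpha\le L$, $\|f\|_\infty\le\delta$ and $f=0$ outside $[-A,A]$. Then*

$$\liminf_{T\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in\mathcal U}\ T^{1-\lambda}\,\mathbb E_\theta h_T^2(\hat\theta,\theta)\ \ge\ \kappa_\alpha L^{2\lambda}\int_{-A}^Aq_{\theta_*}^\lambda\,dx.$$

Suppose that some $\theta_*$ with $[\theta_*]_{\alpha+1}\le B$ satisfies (E1) or (E2) with a constant smaller than $B$. This is so whenever $B>1$, with $\theta_*(x)=-x$. Then $\mathcal U\subset\Sigma$ for small $\delta$, and $q_\theta/q_{\theta_*}\to1$ uniformly on $\mathcal U$ as $\delta\to0$. Letting $\delta\to0$ and then $A\to\infty$, we obtain

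$$\lim_{T\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in\Sigma}\frac{\mathbb E_\theta h_T^2(\hat\theta,\theta)}{\varepsilon_T^2(\theta)}=1,$$

and the posterior mean attains this limit. Theorem 2.3 also shows that the rate $T^{-\alpha/(1+2\alpha)}$ is unattainable around $\theta_*$ if $\int q_{\theta_*}^\lambda=\infty$. So the critical exponent $1+2\alpha$ in (E2) cannot be lowered.

For a null recurrent example, suppose that $\theta_0\in\mathcal H(\mathbb R)$ and that both $\theta_0$ and $x\mapsto\int_0^x\theta_0/\sigma^2$ are bounded. In natural scale, $X$ is then a Brownian motion run at a speed bounded above and below. Hence $\rho_T$ and $\sup\ell_T$ are $O_P(\sqrt T)$. Since $\int\ell_T\asymp T$, the variable $\Psi_T(\mathbb R)$ has order $T^{(1+\lambda)/2}$ and dominates the remainder in Theorem 2.1 for small $\delta$. The posterior therefore contracts in $h_T$ with the random radius $((2\kappa_\alpha+o(1))\Psi_T(\mathbb R)/T)^{1/2}$.

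For fixed $J$, Theorem 2.1 gives a rate without logarithms under smoothness on $J$ alone. Panzar and Van Zanten conjectured this behaviour for a Riemann-Liouville prior with fixed support. We obtain it for a different prior, on all such intervals at once.

Our lower bound concerns ergodic drifts only. By (2.2), the factor $\sqrt2$ is exact for $\Pi_T$, but we do not claim that it is the smallest among all priors. The prior is a theoretical construction, and the $o(1)$ terms decrease slowly.

## 3 Some general results for diffusion and Gaussian models

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-k})$ for every $k$, uniformly in the objects under consideration. Polynomially many such events may be intersected. By Markov's inequality, the conditional probability of the complement given any $\sigma$-field is w.o.p. at most $T^{-k}$, for each $k$. The constants $C$ may change from line to line, and $T$ is always large. We often use the inequality

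$$\mathbb P(|Y_\infty|\ge x,\ \langle Y\rangle_\infty\le v)\le2e^{-x^2/(2v)} \tag{3.1}$$

for continuous local martingales starting at zero. For this and the other facts from stochastic calculus, see Revuz and Yor (1999).

### 3.1 Local time

For a bounded interval $K$ with left endpoint $x_K$, put

$$\tau_K=\ell_T(x_K),\qquad q_K(x)=\frac{\sigma^4(x_K)}{\sigma^4(x)}\exp\Big(2\int_{x_K}^x\frac{\theta_0}{\sigma^2}\Big).$$

**Lemma 3.1.** *Suppose that $1/T\le|K|\le C_0$ and $\int_K|\theta_0|\le C_0$. Then w.o.p.*

$$\sup_K|\ell_T-\tau_Kq_K|\le(1+\sqrt{\tau_K})\log^3T,\qquad \tau_K\le CT/|K|.$$

*Proof.* Let $U$ be a scale function with $U'(x_K)=1$. On $K$, both $U'$ and $q_K$ are bounded above and below. The local time of the local martingale $U(X)$ at $U(x)$ is $A(x)=\sigma^4(x_K)\ell_T(x)/q_K(x)$. For $x<x'$ in $K$, Tanaka's formula gives

$$|A(x)-A(x')|\le C|x-x'|+2|Y_{x,x'}|,\qquad Y_{x,x'}=\int_0^T(U'\sigma1_{(x,x']})(X_t)\,dW_t. \tag{3.2}$$

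Here $\langle Y_{x,x'}\rangle\le C\int_x^{x'}\ell_T\le CT$.

Average (3.2) over one of the two points and use $\int_KA\le CT$. With the Burkholder-Davis-Gundy inequality this gives $\|A(x)\|_{L^p}\le C_pT^2$ for all $p$. A second application of (3.2) gives $\|A(x)-A(x')\|_{L^p}\le C_pT|x-x'|^{1/2}$. By Kolmogorov's criterion, $[A]_{1/4}\le T^2$ w.o.p.

Applying (3.1) on dyadic ranges of the bracket shows that $|Y_{x_K,x}|\le(1+\langle Y_{x_K,x}\rangle)^{1/2}\log T$ w.o.p. A union bound over a grid of mesh $T^{-8}$ yields

$$\sup_K|\ell_T-\tau_Kq_K|\le C\big(1+\sup_K\ell_T\big)^{1/2}\log T.$$

This implies $\sup_K\ell_T\le C(\tau_K+\log^2T)$, and hence the first claim. The second follows from the first and $\int_K\ell_T\le CT$. □

**Lemma 3.2.** *Consider ergodic drifts with a common linear growth bound and a tight family of invariant laws. Uniformly over this family, $\mathbb E_\theta\ell_T(x)\le CTq_\theta(x)$, and $\ell_T/T\to q_\theta$ in probability, uniformly on compact sets.*

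*Proof.* Tightness and the local Lipschitz bound on $\log q_\theta$ show that $q_\theta$ is uniformly bounded above and below on compact sets. The stationary diffusion thus hits $x_0$ before time 1 with probability at least some $c_0>0$. By the strong Markov property, $c_0\mathbb E_\theta\ell_T(x)$ is at most the stationary mean of $\ell_{T+1}(x)$, which is $(T+1)q_\theta(x)$.

On $K=[-A,A]$, Lemma 3.1 gives $\ell_T=\tau'q_\theta+o(T)$ w.o.p., for a random number $\tau'$. Therefore

$$T=\int\sigma^2\ell_T=\tau'\mu_\theta(K)+o(T)+\int_{K^c}\sigma^2\ell_T.$$

The last term has mean at most $CT\mu_\theta(K^c)$. For large $A$, the ratio $\tau'/T$ is thus close to 1 with probability close to 1. □

### 3.2 Mixtures of product priors in Gaussian models

Let $y_i=\beta_i+z_i$, $i=1,\dots,m$, with fixed $\beta_i\in\mathbb R^D$ and independent standard normal vectors $z_i$. Take a countable indexed family of distributions $G$ on a common finite subset of $\mathbb R^D$, with positive weights satisfying $\sum_G\sqrt{w(G)}\le1$. The prior $\pi$ chooses $G$ with probability proportional to $w(G)$ and then draws $v_1,\dots,v_m$ independently from $G$. With $\hat v$ the posterior mean, put

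$$R(\beta)=\mathbb E|\hat v-\beta|^2,\qquad S(\beta)=\mathbb E\int|v-\beta|^2\,\pi(dv\mid y).$$

Clearly $R\le S$. Let $G_0$ be the empirical distribution of the $\beta_i$, and let $\mathcal W_2$ denote the quadratic Wasserstein distance.

**Lemma 3.3.** *Suppose that $\log(1/w(G))+m\mathcal W_2^2(G,G_0)/2\le mt^2$ for some $G$ in the family and some $t\in(0,1]$. Then, for a universal constant $C$,*

$$|R(\beta)-m\operatorname{mmse}(G_0)|+|S(\beta)-2m\operatorname{mmse}(G_0)|\le CmD\sqrt t.$$

Summable powers of prior weights are used as in Walker (2004) and T. Zhang (2006). Bounding regret through a Hellinger distance follows Jiang and Zhang (2009).

*Proof.* Let $p_G$ be the density of $G*N(0,I)$ and $g_G(y)=y+\nabla\log p_G(y)$ the Bayes rule. Write $p_0,g_0$ for the case $G=G_0$. Put

$$\chi=\sqrt{p_G},\qquad\chi_0=\sqrt{p_0},\qquad\zeta=\log(\chi/\chi_0),\qquad d_H^2=\int(\chi-\chi_0)^2.$$

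In the model $y=v+z$ with $v\sim G$, we have $\nabla\log p_G=-\mathbb E[z\mid y]$ and $\Delta p_G/p_G=\mathbb E[|z|^2\mid y]-D$. Hence $|\Delta\chi/\chi|\le\frac12\mathbb E[|z|^2+D\mid y]$, and

$$\int\chi\chi_0(\Delta\chi/\chi)^2\le\Big(\int p_G(\Delta\chi/\chi)^4\Big)^{1/2}\le CD^2.$$

The same holds with $\chi$ and $\chi_0$ interchanged. Also $\chi\chi_0\zeta^2\le(\chi-\chi_0)^2$. Integration by parts and the Cauchy-Schwarz inequality now give

$$\frac14\int\chi\chi_0|g_G-g_0|^2=\int\nabla\zeta\cdot(\chi_0\nabla\chi-\chi\nabla\chi_0)=-\int\chi\chi_0\,\zeta\Big(\frac{\Delta\chi}\chi-\frac{\Delta\chi_0}{\chi_0}\Big)\le CDd_H.$$

Set $\xi_G=|g_G-g_0|^2/(16D)$. By the Cauchy-Schwarz and Jensen inequalities, $\int\chi\chi_0e^{\xi_G}\le\mathbb Ee^{|z|^2/(4D)}\le2$. Since $e^{t\xi}\le1+t\xi+t^2e^\xi$ for $\xi\ge0$,

$$\int\chi\chi_0e^{t\xi_G}\le1-\tfrac12d_H^2+Ctd_H+2t^2\le e^{C't^2}. \tag{3.3}$$

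Let $Q=\sum_Gw(G)\prod_i(p_G/p_0)(y_i)$, and let $w(G\mid y)$ be the posterior weights. For $\varphi\ge0$, the inequality of arithmetic and geometric means gives $\mathbb E\prod_i\varphi(y_i)\le(\int\varphi p_0)^m$. Using $w(G\mid y)\le\sqrt{w(G\mid y)}$ and (3.3), we find

$$\mathbb E\Big[\sqrt Q\sum_Gw(G\mid y)\,e^{t\sum_i\xi_G(y_i)}\Big]\le e^{Cmt^2}.$$

By convexity, $\mathrm{KL}(p_0\|p_G)\le\mathcal W_2^2(G,G_0)/2$. The hypothesis therefore gives $-\mathbb E\log Q\le mt^2$, and Jensen's inequality yields $\mathbb E\sum_Gw(G\mid y)\sum_i\xi_G(y_i)\le Cmt$. As $\hat v_i=\sum_Gw(G\mid y)g_G(y_i)$, it follows that

$$\mathbb E\sum_i|\hat v_i-g_0(y_i)|^2\le CmDt. \tag{3.4}$$

The rule $(g_0(y_i))_i$ has risk $m\operatorname{mmse}(G_0)\le mD$, so (3.4) proves the claim for $R$.

The Jacobian of a posterior mean is the posterior covariance. Stein's identity thus gives $S-R=\mathbb E\sum_iz_i\cdot\hat v_i$ and $m\operatorname{mmse}(G_0)=\mathbb E\sum_iz_i\cdot g_0(y_i)$. By (3.4) these differ by at most $CmD\sqrt t$. □

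### 3.3 Bayes risks over Hölder balls

We write $P_H$ for orthogonal projection on $H$. The next lemma says that side information carrying little mutual information hardly reduces a Bayes risk.

**Lemma 3.4.** *Let $f$ be finitely valued in a separable Hilbert space. Let $H$ be a closed subspace, $(e_i)$ an orthonormal basis of $H^\perp$, and $\iota$ a function of $f$ with at most $k$ values. For $t\in(0,1)$,*

$$\operatorname{mmse}(P_Hf)\le\frac1t\,\mathbb E\operatorname{mmse}(\sqrt tf\mid\iota)+\frac{2\log k+\sum_i\log(1+\mathbb E\langle f,e_i\rangle^2)}{1-t},$$

*where the mmse on the right is computed under the conditional law given $\iota$.*

*Proof.* Put $\beta=P_Hf$, $y_u=\sqrt u\beta+z$ and $Y=(\iota,\sqrt tP_{H^\perp}f+z')$, with independent white noises $z$ on $H$ and $z'$ on $H^\perp$. Let $e(u)$ and $e_Y(u)$ be the Bayes risks for $\beta$ given $y_u$ and given $(y_u,Y)$.

The formula of Guo et al. (2005) states that the mutual information is $I(\beta;y_1)=\frac12\int_0^1e(u)\,du$. We apply it also conditionally on $Y$. Since $Y$ and $y_1$ are independent given $\beta$,

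$$\frac12\int_0^1(e-e_Y)\,du=I(Y;y_1)\le I(Y;f)\le\log k+\frac12\sum_i\log(1+\mathbb E\langle f,e_i\rangle^2).$$

The last step is the capacity bound for Gaussian channels. The integrand is nonnegative, and on $[t,1]$ it is at least $e(1)-e_Y(t)$. Finally, $e(1)=\operatorname{mmse}(P_Hf)$ and $e_Y(t)\le t^{-1}\mathbb E\operatorname{mmse}(\sqrt tf\mid\iota)$. □

Define $\varrho_b(a)$ like $\varrho(a)$, with $\operatorname{mmse}(P_Hf)$ in place of $\operatorname{mmse}(f)$ and $H=H_{[0,a)}$. Staggering the levels produces the following average.

**Lemma 3.5.** *As $b\to\infty$, uniformly in $\nu>0$,*

$$\frac1b\sum_{j\in\mathbb Z}\frac{\varrho_b(\nu2^{-j})}{\nu2^{-j}}\le\kappa_\alpha+o(1).$$

*Proof.* Since $P_H$ annihilates polynomials of degree less than $b$, we may subtract the Taylor polynomial of $f$ and assume that $\|f\|_2^2\le Ca^{1+2\alpha}$. Thus $\varrho_b(a)\le\min(D,Ca^{1+2\alpha})$.

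For $a\ge1$, let $V$ be the space of piecewise polynomials of degree at most $r$ on $\lceil a\rceil$ equal pieces. The squared distance from $P_Hf$ to $P_HV$ is at most $Ca$. Projecting the observation on $P_HV$ gives $\varrho_b(a)\le Ca$. Altogether

$$\varrho_b(a)/a\le C\min(1,a^{2\alpha},D/a).$$

The terms with $a=\nu2^{-j}$ outside $[b^2,2^b/b]$ therefore sum to $O(\log b)$.

At most $b$ terms remain. For these we apply Lemma 3.4 with $k=1$. The space $H^\perp$ is the sum of the polynomials of degree less than $b$ and the orthogonal complement of the piecewise polynomials. The sum of logarithms is therefore at most

$$b\log(1+Ca^{1+2\alpha})+Ca(a2^{-b})^{2\alpha}=o(a),$$

uniformly on $[b^2,2^b/b]$. So $\varrho_b(a)/a\le\kappa_\alpha/t+o(1)$ there, for every fixed $t<1$. □

For the lower bound we need nearly least favourable priors that can be placed side by side.

**Lemma 3.6.** *For every $\epsilon>0$ there are $\Lambda>0$ and a finitely valued random function $\psi$, vanishing outside $[0,\Lambda]$, with $\operatorname{mmse}(\psi)\ge(\kappa_\alpha-\epsilon)\Lambda$ and the following property. If the $\psi_i$ are values of $\psi$ and the finitely many intervals $[x_i,x_i+\Lambda/\nu_i)$ are disjoint, then*

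$$\Big[\sum_i\nu_i^{-\alpha}\psi_i(\nu_i(\cdot-x_i))\Big]_\alpha\le1\quad\text{on }\mathbb R.$$

*Proof.* Call $(f(x),\dots,f^{(r)}(x))$ the jet of $f$ at $x$. Let $\mathcal F$ be the set of functions on $[0,1]$ with $[f]_\alpha\le1$ and zero jet at 0. It is compact in $C^r$.

Fix $\delta>0$. We first construct a finite-dimensional space $E$ and a map $f\mapsto\tilde f$ on $\mathcal F$ such that $\tilde f-f\in E$, $[\tilde f]_\alpha\le1+\delta$, the jet of $\tilde f$ at 0 vanishes, and:

(a) if $s=1$, the jet of $\tilde f$ at 1 takes finitely many values;

(b) if $s<1$, the jet of $\tilde f$ at 1 vanishes and $\|\tilde f^{(r)}\|_\infty\le\delta^s/2$.

In case (a), round the jet at 1 to a fine grid by adding a small Hermite interpolation polynomial of degree at most $2r+1$.

In case (b), mollification shows that smooth functions with seminorm at most 1 approximate every $f\in\mathcal F$ in $C^r$. Fix an integer $k$ and $\delta_1>0$. Given $\delta_i$, choose a finite $\delta_i$-net $\mathcal N_i$ of $\mathcal F$ in $C^r$ consisting of such functions. Then choose $\delta_{i+1}<\delta_i$ so small that

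$$|\varphi^{(r)}(x)-\varphi^{(r)}(y)|\le|x-y|^s/k\qquad\text{if }\varphi\in\mathcal N_i\text{ and }|x-y|^s\le2\delta_{i+1}.$$

Let $\varphi_i\in\mathcal N_i$ be within $\delta_i$ of $f$. The Hölder quotient of $(f-\varphi_i)^{(r)}$ at $(x,y)$ is always at most 2. It is at most $1+1/k$ unless $2\delta_{i+1}<|x-y|^s<2\delta_i$, and for each pair $(x,y)$ this happens for at most one $i$. Hence $f-k^{-1}\sum_{i\le k}\varphi_i$ has seminorm at most $1+2/k$ and $C^r$-norm at most $\delta_1$. Subtract the Hermite interpolant of its two end jets, whose coefficients are $O(\delta_1)$. For large $k$ and small $\delta_1$ this gives (b).

Transfer this map to $[0,a]$ by the scaling $f\mapsto a^\alpha f(\cdot/a)$. Choose a random $f$ with $[f]_\alpha\le1$ and $\operatorname{mmse}(f)\ge\kappa_\alpha a-1$. Subtract its Taylor polynomial at 0 and apply the map to obtain $\tilde f$. Enlarge $E$ to contain the polynomials of degree at most $r$, and let $H$ be the orthogonal complement of the rescaled space. Then

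$$\operatorname{mmse}(f)\le\dim E+\operatorname{mmse}(P_H\tilde f).$$

Apply Lemma 3.4 to $\tilde f$, with $t=(1+\delta)^{-2}$ and $\iota$ its jet at $a$. Since $\|\tilde f\|_2^2\le Ca^{1+2\alpha}$, the last term in that lemma is $O(\log a)$. Conditioning $\sqrt t\tilde f$ on a suitable value of $\iota$, we obtain a random function $\chi$ with deterministic end jets such that

$$[\chi]_\alpha\le1,\qquad\operatorname{mmse}(\chi)\ge t\kappa_\alpha a-O(\log a).$$

In case (b), let $\Lambda=(1+2\delta)a$, and let $\psi$ be $\chi$ shifted by $\delta a$ and extended by zero. Then $[\psi]_\alpha\le1$ and $|\psi^{(r)}(x)|\le\frac12\operatorname{dist}(x,(0,\Lambda)^c)^s$. These two bounds are invariant under the rescaling and imply the required property.

In case (a), $\alpha$ is an integer. By Taylor's formula the moments $\int_0^ax^i\chi^{(\alpha)}(x)\,dx$, $i<\alpha$, are deterministic. Define the Prouhet-Thue-Morse signs by $\sum_{l<2^\alpha}\epsilon_lx^l=\prod_{i<\alpha}(1-x^{2^i})$. They satisfy $\sum_l\epsilon_lP(l)=0$ for all polynomials $P$ of degree less than $\alpha$.

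Take independent copies $\chi_l$ of $\chi$, put $\Lambda=2^\alpha a$, and let $\psi$ be the $\alpha$-fold integral from 0 of

$$\sum_{l<2^\alpha}\epsilon_l\,\chi_l^{(\alpha)}(\cdot-la)\,1_{[la,(l+1)a)}.$$

This integrand is bounded by 1, and its moments of order less than $\alpha$ vanish. So $\psi$ vanishes outside $[0,\Lambda]$ and has the required property. On the $l$-th block, $\psi$ equals $\epsilon_l\chi_l(\cdot-la)$ plus a deterministic polynomial. Hence $\operatorname{mmse}(\psi)=2^\alpha\operatorname{mmse}(\chi)$.

In both cases it remains to take $\delta$ small and then $a$ large. □

## 4 Proofs of the main results

### 4.1 Auxiliary results for the dictionary prior

Assume the hypotheses of Theorem 2.1 and let $K\subset J$ be a cell. On $K$ we have $|(\log q_K)'|\le C\log^3T$, so $q_K=1+o(1)$ and Lemma 3.1 applies. The coefficients of $\theta_0$ in $K$ lie in $[-1,1]$. By Taylor's formula, on each interval $I\subset J$,

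$$\theta_0=P+f_I,\qquad\deg P\le r+1,\qquad[f_I]_\alpha\le L+B|I|. \tag{4.1}$$

The prior and the likelihood factorize over cells. Put $f=(\theta-\theta_0)1_K$ and $M(f)=\int_0^T(f/\sigma)(X_t)\,dW_t$. If $\Pi_K$ is the prior on the cell, its posterior is

$$\Pi_K(\theta\mid X^T)=Q_K^{-1}\exp\big(M(f)-\tfrac12\|f\|_T^2\big)\,\Pi_K(\theta), \tag{4.2}$$

where $Q_K$ is the normalizing constant.

We use three properties of the prior. On its support, $\|f\|_\infty$ and $\|f\|_T$ are bounded by a fixed power of $T$. A group is nonzero with probability at most $4\omega$. Every configuration of a group has probability at least $\omega T^{-6mD}m^{-m}\ge T^{-7mD}$.

**Lemma 4.1.** *W.o.p., $\|f\|_T^2$ and $\|(\bar\theta_T-\theta_0)1_K\|_T^2$ are at most $m^4(1+\tau_K)^\lambda$.*

*Proof.* Let $\gamma=m^{-2}$. The sum $\sum_\theta\Pi_K(\theta)^{1-\gamma}$ factorizes. The at most $b^22^bm$ base coefficients contribute a factor $1+o(1)$. Each of the at most $T$ groups contributes at most $1+(4\omega)^{1-\gamma}|\mathbb A|^{\gamma mD}$, by Hölder's inequality. The sum is thus at most 2.

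Bound each posterior probability by its $(1-\gamma)$-th power. Exponential martingales have mean at most 1, so

$$\mathbb E\exp\Big((1-\gamma)\big(\tfrac\gamma2\|f\|_T^2+\log Q_K\big)\Big)\le\sum_\theta\Pi_K(\theta)^{1-\gamma}\,\mathbb Ee^{(1-\gamma)M(f)-\frac12(1-\gamma)^2\|f\|_T^2}\le2.$$

Hence $\|f\|_T^2\le2m^2(\log^2T-\log Q_K)$ w.o.p.

Let $\nu\in[1,T2^{-b}]$ be a power of two. In each column, project $\theta_0$ on the piecewise polynomials on the tiles of the lowest level $j$ with $2^j\ge\nu$, and round the coefficients to $\mathbb A$. Call the result $\theta_\nu$ and put $f_\nu=(\theta_\nu-\theta_0)1_K$. At most $b^22^b(m+\nu/m)$ coefficients are involved. The properties of the prior and (4.1) give

$$\Pi_K(\theta_\nu)\ge e^{-m^{3/2}\nu},\qquad\|f_\nu\|_2^2\le C\nu^{-2\alpha}+T^{-2}.$$

W.o.p. we have $-M(f_\nu)\le\frac12\|f_\nu\|_T^2+\log^2T$ for all these $\nu$. Then

$$-\log Q_K\le m^{3/2}\nu+\|f_\nu\|_2^2\sup_K\ell_T+\log^2T.$$

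By Lemma 3.1, $\sup_K\ell_T\le C(1+\tau_K)\log^3T$ and $\tau_K\le CTm$. We may therefore take $\nu$ within a factor 2 of $(1+\tau_K)^\lambda$, and obtain $\|f\|_T^2\le Cm^{7/2}(1+\tau_K)^\lambda$. The bound for the posterior mean follows from Jensen's inequality and the polynomial bound on $\|f\|_T$. □

Next we apply Section 3.2 to a single group. For $1\le n\le T^2$, let $\pi$ be the prior law of $\sqrt n$ times its coefficient vector. Its support is a grid of mesh at most $1/T$.

**Lemma 4.2.** *Fix $A>0$ and let $\beta\in[-\sqrt n,\sqrt n]^{mD}$. For large $T$,*

$$S(\beta)\le CmD\log T. \tag{4.3}$$

*If moreover $\max_i|\beta_i|\le\log^AT$, then*

$$|R(\beta)-m\operatorname{mmse}(G_0)|+|S(\beta)-2m\operatorname{mmse}(G_0)|\le m\log^{-1/5}T, \tag{4.4}$$

$$S(\beta)\le4|\beta|^2+T^{-10}. \tag{4.5}$$

*Proof.* Let $v^*$ be a grid point with $|v^*-\beta|\le1$. Since the relative entropy of the posterior with respect to the prior is nonnegative,

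$$\frac12\int|y-v|^2\,\pi(dv\mid y)\le-\log\int e^{-|y-v|^2/2}\,\pi(dv)\le\frac12|y-v^*|^2+7mD\log T.$$

This gives (4.3).

Divide $[-\log^AT,\log^AT]^D$ into $(\log T)^{O(D)}=m^{o(1)}$ cubes of diameter at most $\log^{-5}T$. Represent each cube charged by $G_0$ by a nearest grid point, and round the masses to multiples of $1/k$, where $k=\lceil\sqrt m\rceil$. The rounding moves a mass of at most $m^{-1/2+o(1)}$. We obtain a dictionary of length $k$ whose uniform distribution $G$ satisfies $\mathcal W_2^2(G,G_0)\le5\log^{-10}T$.

Identify the empty dictionary with the point mass at zero. Since $|\mathbb A|\le3T^2$, the square roots of the weights sum to at most 1. Lemma 3.3 applies with $t^2=2/\log T$ and gives (4.4).

Now condition the prior on the dictionary being nonempty, and write $S^+$ for the corresponding posterior loss. Lemma 3.3 applies with the weights $T^{-6kD}$ and $t^2=4\log^{-10}T$. As $m\operatorname{mmse}(G_0)\le|\beta|^2$,

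$$S(\beta)\le|\beta|^2+S^+(\beta)\le3|\beta|^2+m\log^{-2}T.$$

This proves (4.5) when $|\beta|^2\ge m/(2\log T)$.

In the remaining case, the posterior odds of a nonempty dictionary are at most $4\omega\mathcal L$, where $\mathcal L$ is a likelihood ratio with mean 1 under $\beta=0$. By the Cauchy-Schwarz inequality, the expected posterior probability of a nonempty dictionary is at most

$$\mathbb E_\beta\sqrt{4\omega\mathcal L}\le2\sqrt\omega\,e^{|\beta|^2/2}\le2\omega^{1/4}.$$

The loss is bounded by a power of $T$, so (4.5) follows again. □

### 4.2 Proof of Theorem 2.1

We may assume that $\delta<1$. Fix a cell $K\subset J$ and an integer $n\in[T^{\delta/2},Tm^2]$. Put

$$\Omega_n=\{\lfloor\tau_K\rfloor=n\},\qquad N=n^\lambda,\qquad c=\delta\lambda(1-\lambda)/80,\qquad\eta=T^{-8c}N^{-1/2}.$$

Note that $N\ge T^{40c}$ and $|K|=T^{-o(1)}$. A statement holds *w.o.p. on $\Omega_n$* if, w.o.p., either it holds or $\Omega_n$ fails. By Lemmas 3.1 and 4.1, w.o.p. on $\Omega_n$,

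$$\Big|\frac{\ell_T(x)}{nq_K(x')}-1\Big|\le\eta\qquad\text{for }x,x'\in K,\ |x-x'|\le mN^{-3/4}, \tag{4.6}$$

$$n\|f\|_2^2\le Cm^4N. \tag{4.7}$$

Call a group in $K$ *fine* if its level satisfies $2^j\ge N^{3/4}$.

*Step 1: only the fine groups contribute.* Let $V$ be spanned by the base spaces and the other groups in $K$. It is the space of piecewise polynomials of degree less than $b$ on a partition of $K$ with mesh at most $N^{-3/4}$. Its dimension is $d\le b2^bN^{3/4}$.

Write $f=\varphi+g$ with $\varphi=P_Vf$, and let $u$ be $\sqrt n$ times the coordinate vector of $\varphi$. Given the path and all other coefficients, (4.2) shows that the law of $u$ is its prior weighted by

$$\exp\big(M(\varphi)-\tfrac12\|\varphi\|_T^2-\langle\varphi,g\rangle_T\big). \tag{4.8}$$

Let $\bar n$ be the step function on this partition that agrees with $nq_K$ at left endpoints. Then $\bar n\varphi\in V$, so $\int\bar n\varphi g=0$. By (4.7), $n\|g\|_2^2\le Cm^4N$, and this event does not involve $u$. Together with (4.6) it gives

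$$|\langle\varphi,g\rangle_T|=\Big|\int\varphi g(\ell_T-\bar n)\Big|\le C\eta m^2\sqrt N\,|u|\le T^{-7c}|u|. \tag{4.9}$$

Applying (3.1) to each basis function gives $|M(\varphi)|\le|u|\sqrt d\log T$ for all $\varphi\in V$, w.o.p. on $\Omega_n$. Also $\|\varphi\|_T^2=(1+o(1))|u|^2$. There is a support point with $|u|\le1$ and prior mass at least $T^{-7d}$. Comparison with this point in (4.8) shows that $|u|^2\le d\log^3T=o(|K|N)$, w.o.p. on $\Omega_n$. By Jensen's inequality, the contribution of $V$ to the loss of the posterior mean is also $o(|K|N)$.

By (4.1), the part of $\theta_01_K$ orthogonal to all base and tile spaces has squared $L^2$-norm at most $C|K|T^{-2\alpha}$. Multiplied by $n$, this is $C|K|N(N/T)^{2\alpha}=o(|K|N)$.

For a fine group $F$ with left endpoint $x_F$, let $n_F=nq_K(x_F)$. Let $\beta_F$, $u_F$ and $\bar u_F$ be $\sqrt{n_F}$ times the coefficient vectors in $F$ of $\theta_0$, $\theta-\theta_0$ and $\bar\theta_T-\theta_0$. By orthogonality and (4.6), w.o.p. on $\Omega_n$,

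$$\begin{aligned}\|(\theta-\theta_0)1_K\|_T^2&=(1+o(1))\sum_F|u_F|^2+o(|K|N),\\ \|(\bar\theta_T-\theta_0)1_K\|_T^2&=(1+o(1))\sum_F|\bar u_F|^2+o(|K|N).\end{aligned} \tag{4.10}$$

*Step 2: coupling with white noise.* We stop the noise at each location when the local time there reaches a prescribed value. The idea is taken from the work of Dalalyan and Reiß (2006) on asymptotic equivalence.

Continue $X$ after time $T$ with zero drift, so that $\ell_\infty\equiv\infty$. The draw $\theta$ depends on the path through $X^T$ only. For $e\in L^2(K)$, set

$$Z(e)=\int_0^\infty\frac{e}{\sigma\sqrt{nq_K}}(X_t)\,1\{\ell_t(X_t)\le nq_K(X_t)\}\,dW_t.$$

By the occupation times formula for time-dependent integrands, the total bracket equals the constant $\|e\|_2^2$. The martingale $\exp(iZ+\langle Z\rangle/2)$ is then bounded, so $\mathbb Ee^{iZ(e)}=e^{-\|e\|_2^2/2}$. By linearity, $Z$ is a Gaussian white noise. Applying it to the bases of the fine groups gives independent standard normal vectors $z_F\in\mathbb R^{mD}$.

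For a basis function $e$ of $F$, the total bracket of $M(e)/\sqrt{n_F}-Z(e)$ is

$$\int e^2\Big(\frac{\ell_T}{n_F}+1-\frac{2\min(\ell_T,nq_K)}{\sqrt{n_F\,nq_K}}\Big)\,dx,$$

which is at most $C\eta$ under (4.6). By (3.1), w.o.p. on $\Omega_n$,

$$|M(e)/\sqrt{n_F}-Z(e)|\le\sqrt\eta\log T,\qquad|z_F|\le\sqrt{mD}\log T. \tag{4.11}$$

*Step 3: comparison with Gaussian posteriors.* Let $\pi_F$ be the prior law of $u_F$, and put

$$\pi_F^z(du)\propto e^{z_F\cdot u-|u|^2/2}\,\pi_F(du).$$

This is the posterior law of $v-\beta_F$ in the experiment of Lemma 4.2, with $n_F$ in place of $n$. Write $R_F$ and $S_F$ for the two risks in that experiment.

Condition on the whole path and on all coefficients outside $F$. The law of $u=u_F$ again has the form (4.8), where now $\varphi$ is the component of $f$ in $F$ and $g=f-\varphi$. The bound (4.9) holds with $\bar n=n_F$. With (4.6) and (4.11), the exponent is

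$$z_F\cdot u-\tfrac12|u|^2+O\big(T^{-3c}(1+|u|^2)\big),$$

simultaneously for all $u$. This holds on an event that is determined by the conditioning variables and occurs w.o.p. on $\Omega_n$.

Some support point has $|u|\le1$ and prior mass at least $T^{-7mD}=\exp(-T^{o(1)})$. Hence both the conditional law and $\pi_F^z$ give mass at most $e^{-T^c}$ to $\{|u|>T^c\}$. On the complement of this set their ratio is $1+O(T^{-c})$.

Let $\mathcal G$ be generated by the path and any fixed collection of coefficients outside $F$. For each $\Phi$ bounded by a power of $T$, we conclude that w.o.p. on $\Omega_n$,

$$\Big|\mathbb E[\Phi(u_F)\mid\mathcal G]-\int\Phi\,d\pi_F^z\Big|\le CT^{-c}\int|\Phi|\,d\pi_F^z+T^{-10}. \tag{4.12}$$

We combine this with a Chernoff bound. Let $\xi_i\in[0,A]$ be adapted, with conditional means $\bar\xi_i$ given the past. Since $e^{\pm tx}\le1+(\pm t+t^2)x$ for $t,x\in[0,1]$,

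$$\mathbb P\Big(\Big|\sum_i(\xi_i-\bar\xi_i)\Big|>t\sum_i\bar\xi_i+y\Big)\le2e^{-ty/A}.$$

Take $A=2T^{2c}$, $t=T^{-c}$ and $y=T^{4c}$. Apply the bound first to $1_{\Omega_n}|u_F|^2$, revealing the path and then the groups one at a time. Next apply it to the independent variables $\int|u|^2d\pi_F^z$, with means $S_F$, and to the independent variables $|\int u\,d\pi_F^z|^2$, with means $R_F$. All these variables are polynomially bounded and w.o.p. at most $A$, so truncating them at $A$ has a negligible effect. Using (4.12) with $\Phi(u)=|u|^2$ and $\Phi(u)=u$, we obtain, w.o.p. on $\Omega_n$,

$$\Big|\sum_F(|u_F|^2-S_F)\Big|+\Big|\sum_F(|\bar u_F|^2-R_F)\Big|\le CT^{-c}\sum_FS_F+CT^{4c}. \tag{4.13}$$

*Step 4: summing the Gaussian risks.* Put

$$\nu=\big((L+B/m)^2\,n\sup_Kq_K\big)^\lambda=(1+o(1))L^{2\lambda}N,\qquad a_j=\nu2^{-j}.$$

Let $I$ be a tile of level $j$ in $F$, with left endpoint $x_I$. By (4.1), the function $x\mapsto\sqrt{n_F/\nu}\,\theta_0(x_I+x/\nu)$ on $[0,a_j)$ is a polynomial of degree less than $b$ plus a function of seminorm at most 1. Its coordinates in $H_{[0,a_j)}$ form the block of $\beta_F$ belonging to $I$. Each block therefore has squared norm at most $Ca_j^{1+2\alpha}$. The empirical distribution $G_F$ of the blocks satisfies $\operatorname{mmse}(G_F)\le\varrho_b(a_j)$.

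The cell contains $|K|\nu/(ba_j)$ tiles of level $j$. We split the levels into three ranges.

- If $a_j>\log^2T$, then by (4.3) the groups contribute at most $C|K|\nu D/\log T$ in total to $\sum_FS_F$.
- If $a_j<\log^{-1/6}T$, then by (4.5) they contribute at most $C|K|\nu\log^{-\alpha/3}T+T^{-9}$.
- For the remaining groups (4.4) applies, and its error terms sum to at most $2|K|\nu\log^{-1/30}T$.

Let $\mathcal B$ be the sum of $m\operatorname{mmse}(G_F)$ over the third range. Using $R_F\le S_F$ and Lemma 3.5, we get

$$\sum_FR_F=\mathcal B+o(|K|\nu),\qquad\sum_FS_F=2\mathcal B+o(|K|\nu),\qquad\mathcal B\le(\kappa_\alpha+o(1))|K|\nu.$$

Under (4.6) we have $\Psi_T(K)=(1+o(1))|K|\nu$. Also $T^{4c}=o(|K|N)$. So (4.10) and (4.13) give, w.o.p. on $\Omega_n$,

$$\begin{aligned}\|(\bar\theta_T-\theta_0)1_K\|_T^2&\le(\kappa_\alpha+o(1))\Psi_T(K),\\ \|(\theta-\theta_0)1_K\|_T^2&=2\|(\bar\theta_T-\theta_0)1_K\|_T^2+o(\Psi_T(K)).\end{aligned} \tag{4.14}$$

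*Step 5: summing over cells.* All bounds are uniform in $K$ and $n$, and there are polynomially many pairs $(K,n)$. By Lemma 3.1, $\tau_K\le Tm^2$ w.o.p. Hence, w.o.p., (4.14) holds for every cell in $J$ with $\lfloor\tau_K\rfloor\ge T^{\delta/2}$.

Cells that the path does not visit contribute nothing, and at most $m(\rho_T\wedge|J|)+2$ cells in $J$ are visited. By Lemma 4.1, each visited cell not covered by (4.14) contributes at most $Cm^4T^{\delta/2}$ to either loss. Since $m=T^{o(1)}$, summation gives (2.1) and (2.2). □

### 4.3 Proof of Theorem 2.2

Write $q=q_{\theta_0}$ and $\gamma=1+2\alpha+1/B$. Under (E1), $q$ has uniformly exponential tails. So in both cases $q(x)\le C(1+|x|)^{-\gamma}$, where $\gamma\lambda>1$. In particular $\int q^\lambda$ is bounded above and below on $\Sigma$, and Lemma 3.2 applies. It gives

$$\mathbb E\Big|T^{-\lambda}\Psi_T(\mathbb R)-L^{2\lambda}\int q^\lambda\Big|\le L^{2\lambda}\int\mathbb E|\ell_T/T-q|^\lambda\,dx\to0, \tag{4.15}$$

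uniformly on $\Sigma$. Indeed, the last integrand is at most $Cq^\lambda$. It tends to zero on compact sets by uniform integrability, because $\lambda<1$.

Under (E1), the generator applied to $\cosh(c'x)$ is bounded above for a small $c'>0$. Hence $\mathbb P(\sup_{t\le T}|X_t|\ge x)\le CTe^{-c'x}$. We take $J=[-\lceil\log^2T\rceil,\lceil\log^2T\rceil]$. The path stays in $J$ w.o.p., $|\theta_0|\le\log^3T$ on $J$, and $\mathbb E\rho_T\le C\log T$.

Under (E2) we take $J=[-T_*,T_*]$, which contains the path w.o.p. by (3.1). After visiting $[i,i+1]$, the process stays in $[i-1,i+2]$ for one unit of time with probability bounded below. By Lemma 3.2, the probability of a visit before time $T$ is thus at most $CT(1+|i|)^{-\gamma}$. Summing the minimum of this bound and 1 gives $\mathbb E\rho_T\le CT^{1/\gamma}$.

In both cases the remainder in Theorem 2.1 has mean $o(T^\lambda)$ once its parameter $\delta$ is less than $\lambda-1/\gamma$. The losses have polynomially bounded second moments, so the exceptional events contribute negligibly. Both assertions now follow from (2.1), (2.2) and (4.15), since that parameter can be taken arbitrarily small. □

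### 4.4 Proof of Theorem 2.3

Take $\psi$ and $\Lambda$ from Lemma 3.6, and let $\psi$ take the values $\psi^{(l)}$ with probabilities $p_l$. Fill $[-A,A]$ from the left with as many adjacent intervals $I=[x_I,x_I+\Lambda/\nu_I)$ as fit, where

$$n_I=Tq_{\theta_*}(x_I),\qquad\nu_I=(L^2n_I)^\lambda.$$

Their number is $(1+o(1))\Lambda^{-1}\int_{-A}^A(L^2Tq_{\theta_*})^\lambda\,dx$. With independent copies $\psi_I$ of $\psi$, put

$$\theta=\theta_*+\sum_IL\nu_I^{-\alpha}\psi_I(\nu_I(\cdot-x_I)).$$

For large $T$ all values of $\theta$ lie in $\mathcal U$, and $q_\theta/q_{\theta_*}\to1$ uniformly. It suffices to bound the Bayes risk of this prior from below.

Fix $I$ and condition on the other summands. Let $\theta^I$ be the drift with the $I$-th summand removed, and let $f_l$ be the possible values of that summand. By Girsanov's theorem, their likelihood ratios with respect to $\theta^I$ are $\mathcal L_l=\exp(M(f_l)-\|f_l\|_T^2/2)$.

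Lemma 3.2 applies to $\mathcal U$. Under $\theta^I$, the event $E_I=\{\inf_I\ell_T\ge(1-\epsilon)n_I\}$ therefore has probability tending to 1, and

$$\langle f_l,f_{l'}\rangle_T\to\langle\psi^{(l)},\psi^{(l')}\rangle_{L^2}$$

in probability. By the martingale central limit theorem, $(\mathcal L_l)$ converges in law to the vector of likelihood ratios of the $\psi^{(l)}$ in standard white noise. These statements hold along every sequence of intervals and conditioning values, and hence uniformly.

The function $\Phi(\mathcal L)=\min_g\sum_lp_l\mathcal L_l\|g-\psi^{(l)}\|_2^2$ is continuous and nonnegative, and its mean in the limit experiment is $\operatorname{mmse}(\psi)$. For every estimator, the conditional Bayes risk for the loss $\|(\hat\theta-\theta)1_I\|_T^2$ is at least

$$(1-\epsilon)\,\mathbb E_{\theta^I}\big[1_{E_I}\Phi(\mathcal L)\big]\ge(1-\epsilon)\operatorname{mmse}(\psi)-o(1),$$

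by Fatou's lemma. Sum over $I$, use $\operatorname{mmse}(\psi)\ge(\kappa_\alpha-\epsilon)\Lambda$, divide by $T^\lambda$ and let $\epsilon\to0$. □
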